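# Inliers and the Uniform Efficiency of Local Rank Estimation for Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

For each fixed error density, the local rank estimator of a varying coefficient model is asymptotically at least 88.96% as efficient as local linear least squares. This article asks what remains of that guarantee when the density may depend on the sample size. With two or more covariates, no positive bound holds for all designs. There are fixed models with bounded, standardized covariates in which making a fraction of order $n^{-1/5}$ of normal errors much *smaller* drives the efficiency arbitrarily low, for all nonrandom bandwidths with $h\to0$ and $nh\to\infty$. We find the exact order of the worst case. It is $k^{-2/5}$ when linear combinations of the covariates have $L_2$ to $L_1$ norm ratio at most $k$ and the intercept is no more curved than the coefficient vector. For independent or spherical covariates, a positive bound depending only on the kernel survives. Adding normal noise of vanishing standard deviation to the responses restores 88.96% for all models if and only if that standard deviation is of larger order than $n^{-2/5}$. The results concern asymptotic mean squared error at an interior point, covariates with third moments, and symmetric unimodal kernels of bounded support.

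KEY WORDS: Asymptotic relative efficiency; Inliers; Local rank; Smoothing bias; Varying coefficient model.

## 1. INTRODUCTION

The varying coefficient model (Hastie and Tibshirani 1993) lets the effects in a linear regression change smoothly with an index variable. It is usually fitted by local least squares; see Fan and Zhang (2008). Wang, Kai, and Li (2009) proposed minimizing a kernel-weighted Gini mean difference of the residuals instead. For an error density $g$ with variance $\sigma^2$, they showed that the asymptotic relative efficiency (ARE) of this local rank estimator is $(12\sigma^2\tau^2)^{4/5}$, where $\tau=\int g^2$. By an inequality of Hodges and Lehmann (1956), this is at least $0.864^{4/5}=0.8896$.

Related comparisons are available for local composite quantile regression (Kai, Li, and Zou 2010) and local Walsh-average regression (Feng, Zou, and Wang 2012). Ghosh et al. (2021) obtained a design-based version of the 0.864 bound. Young, Shah, and Samworth (2026) developed a different local polynomial estimator that adapts to the error distribution.

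The figure 0.8896 comes from letting $n\to\infty$ first and minimizing over $g$ afterwards. An analyst with one large sample and an unknown error distribution needs the opposite order. Least squares is indifferent to the order, since its conditional risk depends on $g$ only through $\sigma^2$. For a local rank fit there is a specific reason for concern. The ARE formula rests on the two estimators having the same smoothing bias, and that holds because the expected rank loss is nearly quadratic on the scale of the approximation error. To our knowledge, it has not been asked whether this agreement is uniform in $g$.

We show that it is not, and that the resulting loss of efficiency can be arbitrarily large. The unfavorable errors are symmetric and unimodal. They are normal apart from a vanishing fraction of very small errors, which we call inliers. Pairs of inliers add an absolute value term to the expected loss, and this term transfers curvature from one coefficient function into the estimate of another. For the same errors and designs, the classical bound remains valid under undersmoothing.

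We also prove a matching lower bound, identify designs that keep a universal guarantee, and determine how much added noise repairs the estimator. The fixed-density theorem of Wang, Kai, and Li is unaffected and is recovered as a special case.

Several ingredients have a history. Lehmann (1963) noted that pairwise rank estimates of contrasts need not add up, and Brown and Hettmansperger (2002) studied the associated intransitivity. Nonquadratic limits of $L_1$ criteria appear in Knight (1998). Adding noise to responses was used for quantile regression by Machado and Santos Silva (2005), and smoothing the rank loss by Zhou, Wang, and Zou (2024).

Section 2 defines the estimator and its uniform efficiency. Section 3 gives the main results, and Section 4 gives the repair. The regularity conditions and all proofs are in the Appendix.

## 2. LOCAL RANK ESTIMATION AND UNIFORM EFFICIENCY

Consider $n$ independent observations from
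$$Y=a_0(U)+\mathbf X^\top\mathbf a(U)+\epsilon,\qquad \mathbf X\in\mathbb R^p,$$
where $\epsilon$ is independent of $(U,\mathbf X)$. Fix a point $u_0$. We write $f$, $a_0''$, and $\mathbf a''$ for the values at $u_0$ of the density of $U$ and of the second derivatives.

We standardize $\mathbf X$ to have mean zero and covariance $\mathbf I_p$ given $U=u_0$. Both estimators are affine equivariant, so this only makes the loss independent of units. A *model* is a choice of $u_0$, the coefficient functions, and the law of $(U,\mathbf X)$ satisfying the conditions in the Appendix. A model never depends on $n$.

For a kernel $K$ and bandwidth $h$, put $T_i=(U_i-u_0)/h$ and $\mathbf F_i=(\mathbf X_i^\top,T_i\mathbf X_i^\top,T_i)^\top$. Let $\hat{\boldsymbol\beta}$ be any measurable minimizer of
$$\sum_{i\ne j}K(T_i)K(T_j)\,\big|Y_i-Y_j-\boldsymbol\beta^\top(\mathbf F_i-\mathbf F_j)\big|. \tag{1}$$
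Its first $p$ components form the local rank estimator $\hat{\mathbf a}(u_0)$.

Let $\mathcal G$ be the set of densities with mean zero, variance one, and finite Fisher information. Write $\mu_2=\int t^2K$ and $\nu_j=\int t^jK^2$. Throughout $\mathcal G$, local linear least squares has asymptotic mean squared error
$$\frac{\mu_2^2\|\mathbf a''\|^2}{4}h^4+\frac{p\nu_0}{nhf} \tag{2}$$
(Zhang and Lee 2000). Denote the minimizer of (2) by $h_{LS}$ and the minimum by $\rho_n^2$. Thus $\rho_n$ is a constant multiple of $n^{-2/5}$.

Call a bandwidth sequence $\mathbf h=(h_n)$ *admissible* if it is nonrandom, $h_n\to0$, and $nh_n\to\infty$. For a sequence $\mathbf g=(g_n)$ in $\mathcal G$, define
$$\mathcal R(\mathbf g,\mathbf h)=\lim_{z\to\infty}\limsup_{n\to\infty}E\min\big\{\rho_n^{-2}\|\hat{\mathbf a}(u_0)-\mathbf a(u_0)\|^2,\ z\big\}.$$
The truncation is the usual device for measuring the second moment of a limit law. Put
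$$\mathrm{ARE}(\mathbf g)=\frac1{\inf_{\mathbf h}\mathcal R(\mathbf g,\mathbf h)},\qquad \mathrm{URE}=\inf_{\mathbf g}\mathrm{ARE}(\mathbf g).$$
We call URE the *uniform relative efficiency* of the model. The rank estimator is allowed its best admissible bandwidth, chosen with knowledge of both the model and $\mathbf g$.

## 3. THEORETICAL PROPERTIES

Conditions (C1)–(C4) are assumed in every theorem. A tilde denotes an independent copy, and $\tau_0=3/(5\sqrt5)$, so that $12\tau_0^2=0.864$.

### 3.1 Large Sample Distributions

Let
$$\hat\theta=\hat{\boldsymbol\beta}-\big(\mathbf a(u_0)^\top,\ h\mathbf a'(u_0)^\top,\ ha_0'(u_0)\big)^\top.$$
We split a vector $\theta\in\mathbb R^{2p+1}$ into blocks $\theta_1,\theta_2\in\mathbb R^p$ and $\theta_3\in\mathbb R$, and write $\theta_{1m},\theta_{2m}$ for the components of the first two. The error law enters through
$$\Psi_n(t)=E|\epsilon-\tilde\epsilon+t|-E|\epsilon-\tilde\epsilon|.$$

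In limiting expressions, $T$ has density $K$, and $\mathbf X$ is independent of $T$ with its conditional law at $u_0$. Set $\mathbf F=(\mathbf X^\top,T\mathbf X^\top,T)^\top$, which has mean zero and covariance $\Omega=\mathrm{diag}(\mathbf I_p,\mu_2\mathbf I_{p+1})$. For $b,v\ge0$, let
$$\Delta=\tfrac b2T^2(a_0''+\mathbf X^\top\mathbf a''),\qquad R_\theta=\theta^\top\mathbf F-\Delta,$$
$$W\sim N\Big(0,\ \frac{4v^2}{3f}\,\mathrm{diag}(\nu_0\mathbf I_p,\nu_2\mathbf I_{p+1})\Big).$$

**Theorem 3.1.** Let the errors have continuous distributions whose variances tend to one, and let $\mathbf h$ be admissible. Suppose that $r_n\to0$, $h_n^2/r_n\to b<\infty$, and $(nh_n)^{-1/2}/r_n\to v<\infty$. Then every subsequence has a further subsequence along which
$$\frac{\Psi_n(r_nt)}{\Psi_n(r_n)}\to\Psi(t)\ \text{ locally uniformly},\qquad \frac{r_n^2}{\Psi_n(r_n)}\to\lambda\in[0,1/\tau_0], \tag{3}$$
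and $\hat\theta/r_n\to\vartheta$ in distribution. The limit $\vartheta$ is defined jointly with $W$ and almost surely minimizes
$$\mathcal M(\theta)-\lambda\theta^\top W,\qquad\text{where }\ \mathcal M(\theta)=E\Psi(R_\theta-\tilde R_\theta). \tag{4}$$

*Remark 1.* If $\Psi(t)=t^2$, then
$$\vartheta_1\sim N\Big(\tfrac12b\mu_2\mathbf a'',\ \frac{\lambda^2v^2\nu_0}{12f}\mathbf I_p\Big). \tag{5}$$
For a fixed $g\in\mathcal G$ this holds on every scale, with $\lambda=1/\tau$. If $n^{1/5}h_n$ tends to $0$ or $\infty$ along a subsequence, take $r_n=h_n^2+(nh_n)^{-1/2}$. Then $b+v=1$, $\vartheta_1\ne0$ almost surely, and $r_n/\rho_n\to\infty$, so $\mathcal R=\infty$. Optimizing (5) over the remaining bandwidths gives $\mathrm{ARE}=(12\tau^2)^{4/5}$, the value of Wang, Kai, and Li.

### 3.2 The Effect of Inliers

Let $p\ge2$ and $0<\delta\le1$. Define a three-level factor $Z$ and a contrast $V$ as follows.

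| Probability | $1/2$ | $1/4$ | $1/4$ |
|---|---|---|---|
| $Z$ | $1$ | $0$ | $-1$ |
| $\sqrt{11/2}\;V$ | $1$ | $-4$ | $2$ |

Then $EV=EVZ=0$ and $EV^2=1$, while $Z$ has mean $1/4$ and standard deviation $\sigma_Z=\sqrt{11}/4$.

Let $H=H_0/\delta$, where $H_0\ge1$ is a constant fixed in Lemma A.3. Let $J$ equal $\pm H$ with probability $1/(2H^2)$ each, and zero otherwise. Let $X_3,\dots,X_p$ be random signs and let $U$ be uniform on $[0,1]$. Take $Z,J,X_3,\dots,X_p,U$ independent, and put $u_0=1/2$,
$$X_1=\delta V+\sqrt{1-\delta^2}\,J,\qquad X_2=\frac{Z-1/4}{\sigma_Z},\qquad Y=Z(U-u_0)^2+\epsilon. \tag{6}$$
The covariates are bounded and standardized. The coefficient of $X_1$ is identically zero, and $|a_0''|<\|\mathbf a''\|$.

With $\tau_1=1/(2\sqrt\pi)$, take for large $n$ the errors
$$g_n=(1-q_n)N(0,\sigma_n^2)+q_nN(0,n^{-2}),\qquad q_n=\tau_1^{1/2}\delta^{-3/5}n^{-1/5}, \tag{7}$$
where $\sigma_n\to1$ is chosen to make the variance one.

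**Theorem 3.2.** For the model (6) and errors (7),
$$\mathrm{ARE}(\mathbf g)\le C\delta^{2/5},$$
where $C$ depends only on $K$ and $p$. Hence, for each $p\ge2$, the infimum of URE over models is zero, even for bounded covariates and two-component normal scale mixtures.

*Remark 2.* Without the inliers, the efficiency in this model is 0.9638. With them, the formula $(12\tau^2)^{4/5}$ evaluated at $g_n$ tends to infinity. For small $\delta$ the formula therefore points in the wrong direction.

The mechanism is as follows. Pairs of inliers add about $q_n^2|t|$ to $\Psi_n(t)$, which is comparable with $t^2$ when $t$ has order $n^{-2/5}$. The estimator thus fits the approximation error $ZT^2$ partly by pairwise medians. Because $T^2$ is skewed, the median differences among the three groups are not linear in $Z$. The fit uses $X_1$ to absorb the discrepancy. Since $X_1$ is usually small, its coefficient must be large.

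### 3.3 The Order of the Worst Case

The relevant feature of the design is
$$\kappa=\sup_{\mathbf w\neq0}\frac{\{E(\mathbf w^\top\mathbf X)^2\}^{1/2}}{E|\mathbf w^\top\mathbf X|},$$
computed given $U=u_0$. It is finite for every model and equals $\sqrt{\pi/2}$ for normal covariates.

**Theorem 3.3.** There is a constant $c>0$, depending only on $K$, such that every model satisfies
$$\mathrm{URE}\ge c\,\big\{\kappa\,(1+|a_0''|/\|\mathbf a''\|)\big\}^{-2/5}. \tag{8}$$
Moreover, for each $p\ge2$ there are positive constants $c_1,c_2$, depending only on $K$ and $p$, such that for all $k\ge2$,
$$c_1k^{-2/5}\le\inf\{\mathrm{URE}:\ \kappa\le k,\ |a_0''|\le\|\mathbf a''\|\}\le c_2k^{-2/5}. \tag{9}$$

Thus the rate $n^{-2/5}$ is uniform over $\mathcal G$ in each fixed model. Within the class in (9), inliers are least favorable up to a constant factor.

### 3.4 Cases With a Universal Bound

A large $\kappa$ does not by itself destroy the guarantee.

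**Theorem 3.4.** Suppose that, given $U=u_0$, the vector $\mathbf X$ has independent components or is spherically symmetric. Then $\mathrm{URE}\ge c$, where $c>0$ depends only on $K$.

Every model with $p=1$ is covered. Together with Theorem 3.2, this shows that a positive bound valid for all models exists exactly when $p=1$.

The next result identifies smoothing bias as the cause of the failure in Theorem 3.2.

**Theorem 3.5.** Let the densities $g_n\in\mathcal G$ be symmetric and unimodal. Let $\mathbf h$ be admissible with $nh_n^5\to0$. In every model, each subsequential limit law of $\sqrt{nh_n}\{\hat{\mathbf a}(u_0)-\mathbf a(u_0)\}$ has expected squared norm at most $p\nu_0/(0.864f)$.

By (2), the corresponding value for least squares is $p\nu_0/f$.

## 4. PRACTICAL ISSUES

### 4.1 A Jittered Estimator

Replace $Y_i$ in (1) by $Y_i+\omega_n\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of the data. Let $\mathrm{URE}_\omega$ be the uniform efficiency of this estimator relative to least squares on the original data.

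**Theorem 4.1.** Let $\omega_n\ge0$ be nonrandom with $\omega_n\to0$.

(a) If $n^{2/5}\omega_n\to\infty$, then $\mathrm{URE}_\omega=0.864^{4/5}$ in every model.

(b) Otherwise, for each $p\ge2$, the infimum of $\mathrm{URE}_\omega$ over models is zero.

### 4.2 Bandwidth Selection and Scope

The guarantee in Theorem 4.1(a) holds with $h_n=0.864^{-1/5}h_{LS}\approx1.03\,h_{LS}$. It therefore needs no estimate of $\tau$, and existing software for (1) can be used unchanged.

Our constants in Theorems 3.2–3.4 have not been optimized. The example uses an extreme design, and we do not claim that large losses are common in applications. Data-dependent bandwidths are not treated, and we have not determined the best constant in Theorem 3.4.

## APPENDIX: PROOFS

**Regularity Conditions.**

(C1) For each $n$, the triples $(U_i,\mathbf X_i,\epsilon_i)$ are independent and identically distributed, with $\epsilon_i$ independent of $(U_i,\mathbf X_i)$. The density of $U$ is continuous and positive at $u_0$.

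(C2) The coefficient functions are twice continuously differentiable near $u_0$, and $\mathbf a''\ne0$.

(C3) The law of $\mathbf X$ given $U=u$ is weakly continuous at $u_0$, where it has mean zero and covariance $\mathbf I_p$. The function $E(\|\mathbf X\|^3\mid U=u)$ is bounded near $u_0$.

(C4) The kernel is a bounded symmetric density that vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$.

We use the inequality of Hodges and Lehmann (1956): a density $g$ with variance $\sigma^2$ satisfies $\int g^2\ge\tau_0/\sigma$. The constant is sharp, and smoothing the extremal parabolic density shows that it is also sharp within $\mathcal G$.

We also use the convexity lemma (Pollard 1991): random convex functions on $\mathbb R^d$ that converge pointwise in probability to a finite nonrandom function converge in probability uniformly on compact sets.

The letters $c$ and $C$ denote positive constants that may change from line to line.

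**Lemma A.1.** Under the assumptions of Theorem 3.1, every subsequence has a further subsequence satisfying (3). The limit $\Psi$ is even, convex, and strictly increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(1)=1$. Its square root is subadditive, and
$$\Psi(st)\le(1+|s|)^2\Psi(t)\ \ (s\in\mathbb R),\qquad \Psi(st)\ge s\Psi(t)\ \ (s\ge1). \tag{A.1}$$
For every square-integrable random variable $A$,
$$E\{\Psi(A-\tilde A+t)-\Psi(A-\tilde A)\}\ge\lambda\tau_0t^2. \tag{A.2}$$
The left side of (A.2) is positive for $t\ne0$, even if $\lambda=0$.

*Proof.* Let $G_n$ be the error distribution function and $D=\epsilon-\tilde\epsilon$. Symmetry of $D$ and Fubini's theorem give
$$\Psi_n(t)=E(|t|-|D|)_+=\int\{G_n(x+t)-G_n(x)\}^2dx. \tag{A.3}$$
Thus $\Psi_n$ is even and convex, and $\sqrt{\Psi_n}$ is subadditive by the triangle inequality in $L_2$. These facts imply (A.1) for $\Psi_n$.

The functions in (3) are therefore convex and locally uniformly bounded. A subsequence converges locally uniformly, and the limit inherits the properties just listed. Subadditivity and $\Psi(1)=1$ give $\Psi(t)>0$ for $t\ne0$. Convexity then gives strict monotonicity.

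For $t\ne0$, the function $\{G_n(\cdot+t)-G_n\}/t$ is a density with variance $\mathrm{Var}(\epsilon)+t^2/12$. Hence
$$\Psi_n(t)\ge\tau_0t^2\{\mathrm{Var}(\epsilon)+t^2/12\}^{-1/2},$$
which yields the second part of (3) along a further subsequence.

Apply the same bound to the error $\epsilon+r_nA$, with $A$ independent of $\epsilon$. This gives
$$E\big[\Psi_n\{r_n(A-\tilde A+t)\}-\Psi_n\{r_n(A-\tilde A)\}\big]\ge\{\tau_0-o(1)\}r_n^2t^2.$$
Divide by $\Psi_n(r_n)$. Dominated convergence, justified by (A.1), gives (A.2).

Finally, the left side of (A.2) equals $\frac12E\chi(A-\tilde A)$, where $\chi(x)=\Psi(x+t)+\Psi(x-t)-2\Psi(x)$. For $t\neq0$ this function is continuous, nonnegative, and positive at zero. Zero belongs to the support of $A-\tilde A$, so the expectation is positive. ∎

### Proof of Theorem 3.1

Work along a subsequence satisfying (3), and write $r=r_n$, $h=h_n$, and $K_i=K(T_i)/(hf)$. Let $\Delta_i$ be the remainder in the local linear expansion of the regression function, and put $R_i=\theta^\top\mathbf F_i-\Delta_i/r$. Uniformly on $|T_i|\le1$,
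$$\Delta_i/r=\tfrac b2T_i^2(a_0''+\mathbf X_i^\top\mathbf a'')+o(1)(1+\|\mathbf X_i\|).$$

Let $\zeta(x,y)=|x-y|-|x|+y\,\mathrm{sgn}(x)$. This function is convex in $y$ and satisfies $0\le\zeta\le2|y|$. Thus
$$E\zeta(D,y)=\Psi_n(y),\qquad E\zeta(D,y)^2\le2|y|\Psi_n(y).$$
After terms free of $\theta$ are removed from (1), $\hat\theta/r$ minimizes $\mathcal M_n(\theta)-\lambda_n\theta^\top W_n$. Here $\lambda_n=r^2/\Psi_n(r)$ and
$$\mathcal M_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\frac{K_iK_j\,\zeta\{\epsilon_i-\epsilon_j,\ r(R_i-R_j)\}}{\Psi_n(r)},$$
$$W_n=\frac1{rn(n-1)}\sum_{i\ne j}K_iK_j\,\mathrm{sgn}(\epsilon_i-\epsilon_j)(\mathbf F_i-\mathbf F_j).$$

The law of $(T_i,\mathbf X_i)$ weighted by $K_i$ converges weakly to that of $(T,\mathbf X)$, with bounded third moments. By (3) and (A.1), $E\mathcal M_n(\theta)\to\mathcal M(\theta)$.

For fixed $\theta$, let $\psi_{ij}$ be the symmetric summand of $\mathcal M_n$. Then
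$$E\psi_{12}^2\le\frac{Cr}{h^2\Psi_n(r)}\le\frac C{h^2r}.$$
The summand vanishes unless $|T_2|\le1$, an event of probability $O(h)$. By the Cauchy–Schwarz inequality, its conditional expectation given observation 1 has second moment at most $ChE\psi_{12}^2$. The variance formula for $U$-statistics gives
$$\mathrm{Var}\,\mathcal M_n(\theta)\le\frac C{nhr}+\frac C{n^2h^2r}\to0,$$
because $1/r\le C\sqrt{nh}$. By the convexity lemma, $\mathcal M_n\to\mathcal M$ in probability, uniformly on compact sets.

The statistic $W_n$ has mean zero and Hoeffding projection
$$\frac2{rn}\sum_iK_i\{2G_n(\epsilon_i)-1\}\{\mathbf F_i\,EK_1-E(K_1\mathbf F_1)\}.$$
The remainder has second moment $O\{(rnh)^{-2}\}=o(1)$. The variables $2G_n(\epsilon_i)-1$ are uniform on $(-1,1)$ and independent of the covariates. Also $EK_1\to1$ and $E(K_1\mathbf F_1)\to0$. Lyapunov's theorem gives $W_n\to W$ in distribution.

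If $\lambda>0$, then $\mathcal M$ grows at least quadratically, by (A.2) with $A=0$. If $\lambda=0$, then $\lambda_nW_n\to0$ in probability, and $\mathcal M$ grows at least linearly because $\Psi(t)\ge|t|-1$. In either case, with probability arbitrarily close to one, the objective on a large sphere exceeds its value at zero. By convexity, $\hat\theta/r$ is tight.

Take a joint subsequential limit $(\vartheta,W)$ of $(\hat\theta/r,W_n)$. The minimizing inequality passes to the limit for every rational $\theta$, and then for all $\theta$ by continuity. ∎

We need two lemmas for Theorem 3.2. Let $S=T^2$, with median $s_0>0$, and define
$$\Gamma(\alpha,\beta)=E\big|\alpha(V-\tilde V)+\beta(Z-\tilde Z)-(ZS-\tilde Z\tilde S)\big|.$$
This function is convex and coercive, and it is 2-Lipschitz in $\alpha$.

**Lemma A.2.** No minimizer of $\Gamma$ has $\alpha=0$. Also, $\Gamma(0,s_0)<\Gamma(0,0)$.

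*Proof.* Let $x$ and $y$ be the increments of $\alpha V+\beta Z$ from $Z=0$ to $Z=1$ and from $Z=-1$ to $Z=0$. The map $(\alpha,\beta)\mapsto(x,y)$ is a linear bijection, and $\alpha=0$ corresponds to $x=y=\beta$. Up to an additive constant,
$$\Gamma=\tfrac14E|x-S|+\tfrac18E|y-S|+\tfrac14E|x+y-S-\tilde S|.$$
The second assertion follows from $E|s_0-S|<ES$ and the triangle inequality.

Suppose that a minimizer has $x=y$. Subtracting the two first-order conditions gives $x=s_0$. Either condition then gives $P(S+\tilde S>2s_0)=1/2$.

However, the density $K(\sqrt s)/\sqrt s$ of $S$ is strictly decreasing where positive. Hence $P(S>s_0+t)\ge P(S<s_0-t)$ for $t>0$, strictly so for small $t$. Let $S_+$ and $S_-$ be independent, with the laws of $|S-s_0|$ given $S>s_0$ and given $S<s_0$. It follows that $P(S_+>S_-)>1/2$. Therefore
$$P(S+\tilde S>2s_0)=\tfrac14+\tfrac12P(S_+>S_-)>\tfrac12,$$
a contradiction. ∎

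**Lemma A.3.** There are constants $H_0\ge1$, $\eta>0$, and $c>0$, depending only on $K$ and $p$, with the following property. Let the design be as in (6). Let $\bar b,v>0$ satisfy $\bar bv^4=\delta$, and put $R_\theta=\theta^\top\mathbf F-\bar bZS$ and $W^*=W/\tau_1$. Let $\ell$ be 1-Lipschitz with $|t|-\delta\eta\le\ell(t)\le|t|$. If $\vartheta$ minimizes
$$2\,\mathrm{Var}(R_\theta)+\delta^{-1}E\ell(R_\theta-\tilde R_\theta)-\theta^\top W^*, \tag{A.4}$$
then $P(\|\vartheta_1\|\ge c)\ge c$.

*Proof.* Let $(\alpha_1,\beta_1)$ minimize $\Gamma$, and let $\beta_0$ minimize $\Gamma(0,\cdot)$. By Lemma A.2,
$$\gamma=\Gamma(0,\beta_0)-\Gamma(\alpha_1,\beta_1)>0.$$
Fix $H_0=\max(1,8|\alpha_1|/\gamma)$ and $s=\min\{1,\gamma/(16\alpha_1^2)\}$.

Direct calculation gives
$$\mathrm{Var}(R_\theta)=\theta^\top\Omega\theta-2\bar b\mu_2\sigma_Z\theta_{12}+\bar b^2\,\mathrm{Var}(ZS). \tag{A.5}$$
Since $E|X_1|\le\delta+1/H\le2\delta$, the middle term of (A.4) is 4-Lipschitz in each of $\theta_{11}$ and $\theta_{21}$. Optimality in these coordinates gives
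$$|4\vartheta_{11}-W^*_{11}|\le4,\qquad |4\mu_2\vartheta_{21}-W^*_{21}|\le4. \tag{A.6}$$
We distinguish three ranges of $\bar b$, using a constant $b_0\in(0,1]$ fixed in Case 2.

*Case 1: $\bar b\le\delta$.* Here $v\ge1$, so $P(|W^*_{11}|\ge8)\ge c$. On that event, (A.6) gives $|\vartheta_{11}|\ge1$.

In the other two cases $v<1$. We work on the event $\|W^*\|\le\eta$, whose probability is bounded below once $\eta$ is fixed. Put
$$M(\theta)=2\,\mathrm{Var}(R_\theta)+\delta^{-1}E|R_\theta-\tilde R_\theta|.$$
On this event, optimality and the assumption on $\ell$ give
$$M(\vartheta)\le M(\theta)+\eta(1+\|\vartheta\|+\|\theta\|)\quad\text{for all }\theta. \tag{A.7}$$

*Case 2: $\delta<\bar b\le b_0$.* We first bound $\vartheta$. Taking $\theta=0$ in (A.7) and multiplying by $\delta$ gives
$$E|R_\vartheta-\tilde R_\vartheta|\le C+\eta\|\vartheta\|.$$
Here and below, $\vartheta$ is held fixed inside such expectations. Average out $J$ and $\tilde J$ by Jensen's inequality. The variables $V,X_2,\dots,X_p$, their products with $T$, and $T$ itself are linearly independent modulo constants, and their joint law is free of $\delta$.

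By equivalence of norms, all components of $\vartheta$ other than $\vartheta_{11}$ and $\vartheta_{21}$ are at most $C+C\eta\|\vartheta\|$ in absolute value. Together with (A.6), this gives $\|\vartheta\|\le C$ for small $\eta$.

Let $t=s\delta/\bar b\in(0,1]$. Define a competitor $\theta^\circ$ by
$$\theta^\circ_{11}=s\alpha_1,\qquad\theta^\circ_{12}=\bar b\sigma_Z\{(1-t)\beta_0+t\beta_1\},$$
with all other components zero. Since $\delta\theta^\circ_{11}=\bar bt\alpha_1$ and $E|J|=1/H$, convexity of $\Gamma$ gives
$$\delta^{-1}E|R_{\theta^\circ}-\tilde R_{\theta^\circ}|\le\frac{\bar b}\delta\{\Gamma(0,\beta_0)-t\gamma\}+\frac{2s|\alpha_1|}{H_0}\le\frac{\bar b}\delta\Gamma(0,\beta_0)-\frac{3s\gamma}4.$$
By (A.5), $2\,\mathrm{Var}(R_{\theta^\circ})\le s\gamma/8+C\bar b^2$. Fix $b_0$ so that the last term is at most $s\gamma/8$. Then
$$M(\theta^\circ)\le(\bar b/\delta)\,\Gamma(0,\beta_0)-s\gamma/2.$$

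On the other hand, Jensen's inequality conditional on $(Z,S,\tilde Z,\tilde S)$ gives
$$M(\vartheta)\ge\frac{\bar b}\delta\,\Gamma\Big(\frac{\delta\vartheta_{11}}{\bar b},\frac{\vartheta_{12}}{\bar b\sigma_Z}\Big)\ge\frac{\bar b}\delta\Gamma(0,\beta_0)-2|\vartheta_{11}|.$$
Now (A.7) yields $s\gamma/2\le2|\vartheta_{11}|+C\eta$. For small $\eta$, we obtain $|\vartheta_{11}|\ge s\gamma/8$.

*Case 3: $\bar b>\max(\delta,b_0)$.* Put $Q=\bar b^2+\bar b/\delta$, so that $Q\ge b_0^2$. On the ball $\|\theta\|\le\bar b$ we have $0\le M\le CQ$. Every subgradient of the convex function $M$ at zero therefore has norm at most $CQ/\bar b$. Moreover, $M$ is even in $(\theta_2,\theta_3)$ because $T$ is symmetric. Hence
$$M(\vartheta)\ge M(\vartheta_1,0,0)\ge M(0)-CQ\|\vartheta_1\|/\bar b.$$

Let $\theta^\circ$ now have the single nonzero component $\theta^\circ_{12}=\bar b\sigma_Zs_0$. Since $0<s_0<2ES=2\mu_2$, equation (A.5) and Lemma A.2 give $M(\theta^\circ)\le M(0)-cQ$.

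Finally, $M(\theta)\ge\mu_2\|\theta\|^2-C\bar b^2$. For $\eta\le b_0^2$, (A.7) with $\theta=0$ therefore gives $\|\vartheta\|\le C\sqrt Q$. Applying (A.7) with $\theta=\theta^\circ$ yields
$$cQ\le CQ\|\vartheta_1\|/\bar b+C\eta(1+\sqrt Q).$$
For $\eta$ small relative to $b_0^2$, this gives $\|\vartheta_1\|\ge c\bar b\ge cb_0$. ∎

### Proof of Theorem 3.2

Take any admissible $\mathbf h$, and pass to a subsequence along which $n^{1/5}h_n$ converges in $[0,\infty]$. Split (A.3) according to the number of inliers in the pair. For any $r\to0$ with $nr\to\infty$,
$$\Psi_n(rt)=\{\tau_1t^2+o(1)\}r^2+\{|t|+o(1)\}q_n^2r. \tag{A.8}$$
Pairs with exactly one inlier contribute $O(q_nr^2)$, because their difference has a bounded density.

Suppose that $n^{1/5}h_n$ tends to $0$ or $\infty$. On the scale $r_n=h_n^2+(nh_n)^{-1/2}$ we have $q_n^2=o(r_n)$. Thus $\Psi(t)=t^2$ and $\lambda=1/\tau_1$, and $\mathcal R=\infty$ as in Remark 1.

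Otherwise take $r_n=(\delta n^2)^{-1/5}$. Then $q_n^2=\tau_1r_n/\delta$ and $bv^4=\delta$, and (A.8) gives
$$\Psi(t)/\lambda=\tau_1(t^2+|t|/\delta).$$
So (4) is a positive multiple of (A.4), with $\bar b=b$ and $\ell(t)=|t|$. Since $r_n^2/\rho_n^2$ is a constant multiple of $\delta^{-2/5}$, Lemma A.3 gives $\mathcal R(\mathbf g,\mathbf h)\ge c\delta^{-2/5}$. ∎

### Proof of Theorem 3.3

Consider any limit in Theorem 3.1 with $b>0$. For a function $A$ of $(T,\mathbf X)$, write $[A]=\{E\Psi(A-\tilde A)\}^{1/2}$. By Lemma A.1 and Minkowski's inequality, $[\,\cdot\,]$ satisfies the triangle inequality. Comparing $\vartheta$ with zero in (4) gives $[R_\vartheta]^2\le[\Delta]^2+\lambda\vartheta^\top W$. Therefore
$$[\vartheta^\top\mathbf F]^2\le4[\Delta]^2+2\lambda\vartheta^\top W.$$

Suppose first that $[\vartheta^\top\mathbf F]^2>8[\Delta]^2$. Then $\lambda>0$, and (A.2) with $A=0$ gives
$$2\lambda\tau_0\mu_2\|\vartheta\|^2\le[\vartheta^\top\mathbf F]^2\le4\lambda\vartheta^\top W.$$
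Hence $\|\vartheta\|\le C\|W\|$.

Otherwise let $d^2=E(\Delta-\tilde\Delta)^2>0$. Jensen's inequality and (A.1) give
$$\Psi\big(E|\vartheta^\top(\mathbf F-\tilde{\mathbf F})|\big)\le8[\Delta]^2\le8\,E(1+|\Delta-\tilde\Delta|/d)^2\,\Psi(d)\le32\Psi(d)\le\Psi(32d).$$
Since $\Psi$ is strictly increasing, conditioning on $\mathbf X$ shows that
$$\|\vartheta_1\|/\kappa\le E|\vartheta_1^\top\mathbf X|\le E|\vartheta^\top(\mathbf F-\tilde{\mathbf F})|\le32d.$$

Put $\Lambda=\kappa(1+|a_0''|/\|\mathbf a''\|)$. As $d\le b(|a_0''|+\|\mathbf a''\|)$, the two cases together give
$$E\|\vartheta_1\|^2\le C(\Lambda^2b^2\|\mathbf a''\|^2+pv^2/f),$$
with $C$ depending only on $K$. Choose $r_n=\rho_n$ and $h_n=\Lambda^{-2/5}h_{LS}$. By (2), $b^2\|\mathbf a''\|^2\le C\Lambda^{-8/5}$ and $pv^2/f\le C\Lambda^{2/5}$. Every subsequential limit therefore has $E\|\vartheta_1\|^2\le C\Lambda^{2/5}$, whatever the sequence $\mathbf g$. This proves (8) and the lower bound in (9).

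In the model (6), averaging out $J$ and using equivalence of norms gives $E|\mathbf w^\top\mathbf X|\ge c\delta\|\mathbf w\|$. Thus $\kappa\le C_0/\delta$ for a constant $C_0$. For $k\ge C_0$, the upper bound in (9) follows from Theorem 3.2 with $\delta=C_0/k$. For $2\le k<C_0$, use normal covariates, the bound $\mathrm{URE}\le1$ from Remark 1, and a larger $c_2$. ∎

### Proof of Theorem 3.4

Suppose first that the components are independent. Fix an index $m$ and a value of $(\vartheta,W)$. Write
$$R_\vartheta=A+X_mB(T),\qquad B(t)=\alpha+\beta t-\gamma t^2,$$
where $\alpha=\vartheta_{1m}$, $\beta=\vartheta_{2m}$, and $\gamma=ba_m''/2$. The pair $(A,T)$ is independent of $X_m$. Define
$$j(y,y')=E\big\{\Psi(A-\tilde A+yX_m-y'\tilde X_m)\,\big|\,A,\tilde A\big\}-\Psi(A-\tilde A),$$
and $\mathcal J(B)=Ej\{B(T),B(\tilde T)\}$.

The function $j$ is convex and vanishes at the origin. By Jensen's inequality, it is minimized in each argument at zero. It is therefore nonnegative, and it does not increase when either argument is moved toward zero.

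Put $N=|\alpha|+|\beta|$ and $t_*=\sqrt{s_0}$. Suppose that
$$N>\max(29,4/t_*)\,|\gamma|. \tag{A.9}$$
We construct $B_0(t)=\alpha_0+\beta_0t-\gamma t^2$, with $|\alpha_0|+|\beta_0|\le7|\gamma|$, that lies between $0$ and $B(t)/2$ on $[-1,1]$.

If $|B|\ge2|\gamma|$ throughout, take whichever of $-\gamma t^2$ and $\gamma(1-t^2)$ has the sign of $B$. Otherwise $|\alpha|\le|\beta|+3|\gamma|$, so $|\beta|\ge10|\gamma|$ and $|B'|\ge8|\gamma|$. Let $t_0$ minimize $|B|$ on $[-1,1]$. For $t\ne t_0$, $B(t)$ has the sign of $\beta(t-t_0)$, and $|B(t)|\ge8|\gamma||t-t_0|$. We may then take
$$B_0(t)=(t-t_0)\{2|\gamma|\,\mathrm{sgn}(\beta)-\gamma(t-t_0)\}.$$

It follows that $\mathcal J(B_0)\le\mathcal J(B/2)\le\mathcal J(B)/2$. Replacing $B$ by $B_0$ changes only the coordinates $\theta_{1m}$ and $\theta_{2m}$. With $w=|W_{1m}|+|W_{2m}|$, optimality in (4) gives $\mathcal J(B)-\mathcal J(B_0)\le2\lambda Nw$. Hence
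$$\mathcal J(B)\le4\lambda Nw. \tag{A.10}$$

Let $I=[t_*,1]$ if $\alpha\beta\ge0$, and $I=[-1,-t_*]$ otherwise. Then $P(T\in I)=1/4$. On $I$, the function $B$ has constant sign and $|B|\ge t_*N/4$. Let $y$ have that sign and absolute value $t_*N/4$. Apply (A.2) to the law of $A$ given $T\in I$, with $t=y(X_m-\tilde X_m)$. This gives
$$\mathcal J(B)\ge\tfrac1{16}E\{j(y,y)\mid T,\tilde T\in I\}\ge\tfrac18\lambda\tau_0y^2.$$
By Lemma A.1, the middle expression is strictly positive. Thus (A.10) forces $\lambda>0$ and $N\le Cw$. Whether or not (A.9) holds, we conclude that
$$|\vartheta_{1m}|\le C(b|a_m''|+|W_{1m}|+|W_{2m}|).$$

In the spherical case, use the vectors $\alpha=\vartheta_1$, $\beta=\vartheta_2$, and $\gamma=b\mathbf a''/2$. Read $|\cdot|$ as the Euclidean norm and $\alpha\beta$ as the inner product. Then $R_\vartheta=A+\mathbf X^\top B(T)$, where $A$ is a function of $T$. Given $T$, the variable $\mathbf X^\top B(T)$ has the law of $|B(T)|X_1$. We therefore use $\mathcal J(B)=Ej\{|B(T)|,|B(\tilde T)|\}$ and need only $|B_0|\le|B|/2$.

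Take $B_0(t)=-\gamma(t-t_0)^2$, where $t_0$ minimizes $|B|$ on $[-1,1]$. The requirement is immediate if $|B|\ge8|\gamma|$ throughout. Otherwise (A.9) gives $|\beta|\ge10|\gamma|$, so
$$2|B(t)|\ge|B(t)-B(t_0)|\ge8|\gamma||t-t_0|\ge4|B_0(t)|.$$
The rest of the argument is unchanged, with $y=t_*N/4$ and $w=\|W_1\|+\|W_2\|$.

In both cases, $E\|\vartheta_1\|^2\le C(b^2\|\mathbf a''\|^2+pv^2/f)$. Taking $r_n=\rho_n$ and $h_n=h_{LS}$ completes the proof. ∎

### Proof of Theorem 3.5

Take $r_n=(nh_n)^{-1/2}$, so that $b=0$ and $v=1$. If $\lambda=0$, the only minimizer of (4) is zero. Suppose that $\lambda>0$.

The density $d_n$ of $D$ is symmetric and unimodal, being a convolution of two such densities. Also $\Psi_n''=2d_n$. For fixed $t,z>0$, it follows that
$$\Psi_n(z)\le z\Psi_n'(r_nt)+z^2d_n(r_nt).$$
By convexity and (A.1), $\Psi_n'(r_nt)\le\Psi_n(2r_nt)/(r_nt)=O(r_n)$. The lower bound for $\Psi_n$ in the proof of Lemma A.1 then gives
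$$\liminf_n d_n(r_nt)\ge\tau_0(1+z^2/12)^{-1/2}.$$
Let $z\downarrow0$. Since $d_n$ is monotone on $[0,\infty)$, we conclude that $\Psi(t)-\lambda\tau_0t^2$ is convex.

Thus $\mathcal M(\theta)/\lambda$ is the sum of $2\tau_0\theta^\top\Omega\theta$ and an even convex function. Consequently, $\Omega^{1/2}\vartheta$ is the image of $\Omega^{-1/2}W/(4\tau_0)$ under the proximal map of an even convex function. Such a map is odd and 1-Lipschitz.

Since $T^2$ and $K(T)$ are oppositely ordered, $\nu_2\le\mu_2\nu_0$. The covariance of the Gaussian argument is therefore at most $\nu_0/(12\tau_0^2f)$ times the identity. Each $\vartheta_{1m}$ has mean zero, and the Gaussian Poincaré inequality gives $E\vartheta_{1m}^2\le\nu_0/(0.864f)$. Sum over $m$. ∎

### Proof of Theorem 4.1

(a) Let $\phi_\omega$ be the $N(0,\omega^2)$ density, and let $\bar g_n=g_n*\phi_{\omega_n}$ be the density of the jittered error. From $|x|\le\cosh x$,
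$$|\phi_\omega'(x)|\le\frac{\sqrt e}{2\omega}\{\phi_\omega(x-\omega)+\phi_\omega(x+\omega)\}.$$
Hence $\|\bar g_n'\|_2\le\sqrt e\,\|\bar g_n\|_2/\omega_n$. The density $d_n$ of the difference of two jittered errors satisfies $d_n(0)=\|\bar g_n\|_2^2$ and
$$0\le d_n(0)-d_n(y)=\tfrac12\|\bar g_n(\cdot+y)-\bar g_n\|_2^2\le\frac{ey^2}{2\omega_n^2}\,d_n(0).$$

Take $r_n=\rho_n=o(\omega_n)$. Since $\Psi_n''=2d_n$, every limit in (3) is $\Psi(t)=t^2$. Thus (5) holds with $\lambda\le1/\tau_0$. The choice $h_n=0.864^{-1/5}h_{LS}$ gives $\mathcal R\le0.864^{-4/5}$ for every $\mathbf g$.

Conversely, for a fixed $g\in\mathcal G$, the densities $d_n$ converge uniformly to the bounded, uniformly continuous density of the unjittered difference. Remark 1 applies and gives efficiency $(12\tau^2)^{4/5}$. Its infimum over $\mathcal G$ is $0.864^{4/5}$.

(b) Pass to a subsequence along which $n^{2/5}\omega_n\to\omega_*<\infty$. Fix $\delta$, and multiply the regression function in (6) by a constant $L$. Use the mixture (7) with
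$$r_n=\{L/(\delta n^2)\}^{1/5},\qquad q_n^2=\tau_1r_n/\delta.$$
Splitting (A.3) as before, we find for the jittered errors that
$$\frac{\Psi_n(r_nt)}{\tau_1r_n^2}\to t^2+\frac{\ell(t)}\delta,\qquad \ell(t)=E(|t|-w|\xi_1|)_+,\qquad w=\sqrt2\,\omega_*(\delta/L)^{1/5}.$$
The function $\ell$ is 1-Lipschitz, and $|t|-w\le\ell(t)\le|t|$. Choose $L$ so large that $w\le\delta\eta$.

For bandwidths of order $n^{-1/5}$, Lemma A.3 applies with $\bar b=Lb$. The ratio $r_n^2/\rho_n^2$ is again a multiple of $\delta^{-2/5}$, with a constant free of $L$. If $n^{1/5}h_n$ tends to $0$ or $\infty$, the inlier term is negligible and $\mathcal R=\infty$, as in the proof of Theorem 3.2. Hence $\mathrm{URE}_\omega\le C\delta^{2/5}$ in this model. Since $\delta$ is arbitrary, the result follows. ∎
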